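# Row Order in Subset Selection using Sequentially Normalized Least Squares: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

Running headline: SNLS and Row Order

## Abstract

The sequentially normalized least squares criterion reads a regression sample row by row, although the rows often have no natural order. This article determines how much the order can matter. For bounded continuous covariates, the scores of a correct model over the $n!$ orders span a range asymptotic to $K(\mu\omega n)^{2/3}$, where $K$ is universal, $\mu$ is a third absolute moment of the errors and $\omega$ is an affine invariant of the design. Two consequences for subset selection are proved: (i) reordering can conceal coefficients of order $n^{-1/6}$, but not of larger order, and (ii) the version of the criterion that is consistent for vanishing noise becomes immune to reordering at a sharp threshold of the form $\sigma_*=\exp(-s_*n^{2/3})$.

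Keywords: asymptotics, consistency, linear regression, minimum description length principle, permutations, subset selection.

## 1 Introduction

Let $Z_n$ have rows $z_i=(1,\tilde z_i)\in\mathbb R^q$, where $q\ge2$, and let the responses follow

$$y=Z_n\beta_*+\sigma_*\varepsilon. \tag{1}$$

The sequences $(z_i)$ and $(\varepsilon_i)$ are independent, and each is independent and identically distributed. We assume throughout that

$$\tilde z_i \text{ has a bounded density with compact, connected support}, \tag{2}$$

$$E\varepsilon_i=0,\qquad E\varepsilon_i^2=1,\qquad E\varepsilon_i^4<\infty. \tag{3}$$

A *model* is a set $\gamma\subseteq\{1,\dots,q\}$ of columns that contains the intercept column 1. The *true* model $\gamma_*$ consists of the intercept and the support of $\beta_*$. A model is *correct* if it contains $\gamma_*$.

Rissanen *et al.* (2010) introduced the sequentially normalized least squares (SNLS) criterion for choosing $\gamma$. Määttä *et al.* (2016) developed its asymptotic theory, building on the analysis of predictive least squares by Wei (1992). They obtained consistency as $n\to\infty$, under design conditions that hold almost surely here. For one choice of the start-up length they also obtained consistency as $\sigma_*\to0$, a property studied for other criteria by Ding & Kay (2011) and Schmidt & Makalic (2012).

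These results treat the order of the rows as given. It has long been known that sequential code lengths depend on it, and Rissanen (1986) suggested coding unordered data in the order that gives the shortest code. Grünwald & de Rooij (2005, Section 5.3) discuss this suggestion and point out that their asymptotic analysis does not apply to it. We know of no result that gives the size of the effect in regression, or that says which models can be selected by rearranging a typical sample.

The known expansions suggest an effect of logarithmic size, but it is much larger. We show that (i) the range of the score over all orders grows like $n^{2/3}$, and we find the constant (Section 3); (ii) any model with a non-constant covariate can be made the selected one if the coefficients it omits are below a multiple of $\sigma_*n^{-1/6}$, and this rate is exact (Section 4); (iii) as the noise vanishes, consistency under all orders has a sharp threshold (Section 5). The lemmas are proved in the Appendix.

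## 2 SNLS and the Order of the Rows

An *order* $\pi$ is a permutation of the $n$ pairs $(z_i,y_i)$. Fix $\pi$ and $\gamma$, number the rows according to $\pi$, and let $x_t$ be the part of $z_t$ indexed by $\gamma$. Write $J_t=\sum_{i\le t}x_i^{\mathrm T}x_i$, let $\hat\beta_t$ be the least squares estimate from the first $t$ rows, and put

$$c_t=x_tJ_{t-1}^{-1}x_t^{\mathrm T},\qquad d_t=x_tJ_t^{-1}x_t^{\mathrm T}=\frac{c_t}{1+c_t},$$

$$e_t=y_t-x_t\hat\beta_{t-1},\qquad \hat e_t=(1-d_t)e_t .$$

We use the criterion in the form given by Määttä *et al.* (2016, Proposition 1):

$$\mathrm{SNLS}^\pi(n,\gamma)=\frac{n-m}{2}\log(2\pi e\hat\tau_n)+\log\frac{|J_n|}{|J_m|}+\frac12\log n,\qquad \hat\tau_n=\frac1{n-m}\sum_{t>m}\hat e_t^2 . \tag{4}$$

The start-up length $m=m(\gamma)\ge|\gamma|$ does not depend on $n$. By (2), $J_m$ is almost surely invertible in every order. An order *selects* $\gamma$ if $\gamma$ is the unique minimizer of (4) when all models are scored in that order.

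### 2.1 The Order-Dependent Part of SNLS

Let $R_t$ be the residual sum of squares on the first $t$ rows, and define

$$D(y)=\sum_{t>m}d_t(1-d_t)e_t^2 .$$

The recursive residual identity $R_t-R_{t-1}=(1-d_t)e_t^2$ (Brown *et al.*, 1975) immediately gives the following analogue of Wei's (1992) decomposition of predictive least squares.

**Proposition 1.** *In every order,*

$$\sum_{t>m}\hat e_t^2=R_n-R_m-D(y),\qquad D(y)=\sum_{t>m}d_t(R_t-R_{t-1}). \tag{5}$$

The map $D$ is a non-negative quadratic form that vanishes on the span of the columns in $\gamma$. We write $D^\pi(\gamma)$ for $D(\varepsilon)$. This quantity does not involve $\beta_*$ or $\sigma_*$.

### 2.2 SNLS and Order-Free Criteria

Criteria based on a Bayesian marginal likelihood measure fit by $R_n$, which is the same in every order. SNLS subtracts $D$ from it. If the order depends only on the covariates, then $E[(1-d_t)e_t^2\mid Z_n]=1$ for the response $\varepsilon$, and so

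$$E[D^\pi(\gamma)\mid Z_n]=\sum_{t>m}d_t\le\log\frac{|J_n|}{|J_m|}.$$

This is the familiar logarithmic scale.

The following heuristic explains why general orders behave differently. About $ns$ rows lie within distance $s$ of a hyperplane. List first those whose side of the hyperplane matches the sign of their error. Least squares then fits a spurious slope of order $1/s$ and lowers the residual sum of squares by an amount of order $ns$. When a distant row destroys this fit, $R_t$ loses the saving, but by (5) SNLS keeps the fraction $d_t$ of it. That fraction is appreciable as long as the information $ns^3$ about the slope is bounded. The best choice is $s\asymp n^{-1/3}$, with a saving of order $n^{2/3}$.

## 3 Large-Sample Behaviour over All Orders

Write $N=n^{2/3}$. Three constants enter the result. The first is

$$\mu=\min_{g\in\mathbb R}E|\varepsilon_1-g|^3 .$$

For the second, let $h(v)=\operatorname{ess\,sup}|z_1v|$, which is a norm on $\mathbb R^q$. Let $f(v)$ be the derivative at zero of the distribution function of $z_1v$, when it exists. Put

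$$\omega(\gamma)=\sup\{f(v)h(v): v\ne0,\ v_j=0\text{ for }j\notin\gamma,\ f(v)\text{ exists}\}.$$

Then $\omega(\{1\})=0$, and $0<\omega(\gamma)<\infty$ otherwise; finiteness follows from (A1) in the Appendix. For an intercept and one uniform covariate, $\omega=1$.

The third constant is

$$K=\frac{3^{4/3}}8\,\sup\sum_{j=1}^r\frac{A_j^{4/3}a_j^2}{(A_j+B_{j-1})(A_j+B_j)^2},\qquad B_j=a_1+\dots+a_j, \tag{6}$$

where the supremum is over $r\ge1$, $0<A_1\le\dots\le A_r$ and $a_1,\dots,a_r\in(0,1]$. The $j$th term is at most the integral of $s^{-2/3}\min(1,1/s)$ over $(A_j+B_{j-1},A_j+B_j)$. These intervals are disjoint, so the supremum is at most $9/2$. Together with the choice $r=1$, $a_1=1$, $A_1=1/5$, this gives $0.21<K<2.5$. A rough numerical optimization suggests $K\approx0.36$, but we do not use that value. Finally, set

$$\kappa(\gamma)=K\{\mu\,\omega(\gamma)\}^{2/3}.$$

**Theorem 1.** *The following hold almost surely for every model $\gamma$.*

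*(i) We have $N^{-1}\max_\pi D^\pi(\gamma)\to2\kappa(\gamma)$, while $D^\pi(\gamma)=o(N)$ for the order in which the rows were sampled. If $\gamma$ is correct, then*

$$\max_\pi \mathrm{SNLS}^\pi(n,\gamma)-\min_\pi \mathrm{SNLS}^\pi(n,\gamma)=K\{\mu\,\omega(\gamma)\,n\}^{2/3}+o(n^{2/3}). \tag{7}$$

*(ii) If $|\gamma|\ge2$ and $\alpha>0$, there are orders $\pi_n$ such that $D^{\pi_n}(\gamma)\ge(2\kappa(\gamma)-\alpha)N$ for large $n$, and $D^{\pi_n}(\gamma')=o(N)$ for every $\gamma'\not\supseteq\gamma$.*

For normal errors, one uniform covariate and $n=1000$, the leading term in (7) exceeds 28. The usual penalty $\frac12\log n$ for one parameter is about 3.5.

The proof uses five lemmas. Let $g_*$ attain the minimum that defines $\mu$, and put $\eta_i=\varepsilon_i-g_*$. Then

$$E|\eta_i|^3=\mu,\qquad E[\eta_i|\eta_i|]=0. \tag{8}$$

Every model has an intercept, so $D^\pi(\gamma)=D(\eta)$. Put $w_i=(1+\eta_i^2)^{1/2}$ and, in a given order, $W_t=\sum_{i\le t}w_i^2$. Let $\ell_t\le\ell_t'$ be the two smallest eigenvalues of $J_t$. The letter $C$ denotes constants that depend only on $m$ and the laws of $z_1$ and $\varepsilon_1$. Vectors indexed by $\gamma$ are identified with vectors in $\mathbb R^q$ that vanish outside $\gamma$.

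**Lemma 1.** *Almost surely, the following hold for all large $n$, all models and all orders.*

*(a) We have $\max_iw_i\le n^{1/4}$ and $0\le\log(|J_n|/|J_m|)\le C\log n$.*

*(b) For $t\ge m$ we have $W_t\le C(N\ell_t^{1/3}+n^{1/2}\log n)$. If $|\gamma|\ge2$, then also $W_t\le Cn^{1/2}(\ell_t'+\log n)$.*

*(c) Suppose that $|\zeta_i|\le w_i$ for all $i$, and let $L\ge1$ and $0<\delta\le1$. The terms of $D(\zeta)$ up to time $t$ sum to at most $W_t$. The terms with $\ell_t>L$ sum to at most $CNL^{-2/3}$. The terms with $\ell_t\le L$ and $d_t\le\delta$ sum to at most $C\delta NL^{1/3}$. In particular, $D(\zeta)\le CN$.*

Part (c) gives a criterion that we use several times:

> (∗) A sequence of orders has $D^\pi(\gamma)=o(N)$ if, for every $\alpha>0$, there are times $t=t_n$ with $\ell_t\to\infty$ and $W_t\le\alpha N$ for large $n$.

The next lemma connects $D^\pi(\gamma)$ with the criterion. Let

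$$\xi(\gamma)=\min_bE(z_1\beta_*-x_1b)^2,\qquad \Delta(\gamma)=\frac{\xi(\gamma)}{\sigma_*^2},\qquad Q^\pi(\gamma)=\frac1{\sigma_*^2}\sum_{t>m}\hat e_t^2 .$$

Thus $\xi(\gamma)$ is the limiting lack of fit in Lemma 2 of Määttä *et al.* (2016).

**Lemma 2.** *Almost surely, uniformly in $\pi$, $\beta_*$ and $\sigma_*$,*

$$Q^\pi(\gamma)=\|\varepsilon\|^2+n\Delta(\gamma)-D^\pi(\gamma)+o\{N+n\Delta(\gamma)\}. \tag{9}$$

*For correct $\gamma$, with the same uniformity,*

$$\mathrm{SNLS}^\pi(n,\gamma)=(n-m)\log\sigma_*+\frac n2\log\frac{2\pi e\|\varepsilon\|^2}{n}-\frac12D^\pi(\gamma)+o(N). \tag{10}$$

The third lemma bounds the spurious fit that any subset of rows can produce.

**Lemma 3.** *Let $|\gamma|\ge2$. Almost surely, the following holds along every subsequence of sample sizes. If $I_n\subseteq\{1,\dots,n\}$, $v_n$ vanishes outside $\gamma$, $h(v_n)=1$ and $\sum_{i\in I_n}(z_iv_n)^2\to A>0$, then*

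$$\limsup\frac1N\Big(\sum_{i\in I_n}\eta_iz_iv_n\Big)^2\le\frac14\{\mu\,\omega(\gamma)\}^{2/3}(3A)^{4/3}.$$

The last two lemmas are used to construct orders. Let $\varphi$ be a bounded Borel version of the density of $\tilde z_1$ that vanishes off the support. For $v=(v_1,\tilde v)$ with $\tilde v\ne0$, let $\nu_s$ be the measure on the hyperplane $\{z=(1,\tilde z):zv=s\}$ with density $\varphi/\|\tilde v\|$. When $q=2$ this is a point mass. The law of $z_1$ is $\int\nu_s\,ds$.

Call $v$ *regular for $\gamma$* if:

- $h(v)=1$ and $\{j\ge2:v_j\ne0\}=\gamma\setminus\{1\}$;
- $\nu_0\neq0$, and zero is a Lebesgue point of $s\mapsto\int F\,d\nu_s$ for every polynomial $F$.

In that case $\nu_0$ has total mass $f(v)$.

**Lemma 4.** *If $|\gamma|\ge2$, then $\omega(\gamma)$ is the supremum of $f(v)$ over the vectors that are regular for $\gamma$.*

Fix a regular $v$ and put $u_i=n^{1/3}z_iv$. A *rule* is a function $p(z,u,\eta)$ that is polynomial in $z$ and takes values in $[0,1]$ when $z$ is in the support. Its coefficients must be bounded measurable functions of $(u,\eta)$ that vanish when $|u|$ exceeds a fixed multiple of $1+|\eta|$. With auxiliary independent uniform variables $U_i$ on $(0,1)$, define

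$$I_n(p)=\{i\le n:U_i<p(z_i,u_i,\eta_i)\},\qquad \nu^p=p(z,u,\eta)\,\nu_0(dz)\,du\,\mathrm{pr}(d\eta).$$

The $U_i$ serve only to show that suitable orders exist.

**Lemma 5.** *Let $v$ be regular for $\gamma$, and let $p$ be a rule with $\nu^p\ne0$. The following hold almost surely.*

*(a) We have $N^{-1}\sum_{i\in I_n(p)}F(z_i,u_i,\eta_i)\to\int F\,d\nu^p$ for every polynomial $F$ of degree at most two.*

*(b) If $\gamma'\not\supseteq\gamma$, the smallest eigenvalue of the Gram matrix of $I_n(p)$ in model $\gamma'$ tends to infinity.*

*(c) Let $\gamma'\supseteq\gamma$. In $L^2(\nu^p)$, let $u^\perp$ be the residual of $u$ after projection on the coordinates of $z$ in $\gamma'$, and put $A=\|u^\perp\|^2$ and $S=\langle u^\perp,\eta\rangle$. Suppose that the rows before time $t$ are $I_n(p)$ and a fixed number of others, and that the sum of $(z_iv)^2$ over these others tends to $B$. Then $A>0$ and, in model $\gamma'$,*

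$$J_{t-1}^{-1}\to\frac{vv^{\mathrm T}}{A+B}.$$

*If also $(z_tv)^2\to a$, then the $t$th term of $N^{-1}D^\pi(\gamma')$ tends to*

$$\frac{S^2a^2}{(A+B)(A+B+a)^2}. \tag{11}$$

*Proof of Theorem 1.* For the sampling order, take $t=\lceil n^{1/8}\rceil$. Then $W_t\le tn^{1/2}=o(N)$, and $\ell_t\to\infty$ by the law of large numbers, so (∗) applies. When $\gamma=\{1\}$ we have $\ell_t=t$, and the same argument covers every order. Assume from now on that $|\gamma|\ge2$.

*Upper bound.* Take any sequence of orders, and fix $\alpha>0$, $L\ge1$ and $\delta\in(0,1)$. Call a time $t>m$ *active* if

$$W_{t-1}\ge\alpha N,\qquad \ell_t\le L,\qquad d_t>\delta .$$

By Lemma 1, the other times contribute at most

$$N\{\alpha+CL^{-2/3}+C\delta L^{1/3}+o(1)\} \tag{12}$$

to $D(\eta)$. At active times, Lemma 1(b) shows that $\ell_{t-1}$ is bounded away from zero, $\ell'_{t-1}\to\infty$ and $W_{t-1}=O(N)$.

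The trace of $J_t^{-1}$ never increases, and it is bounded just before the first active time. By the Sherman–Morrison formula, at each active time it falls by

$$\frac{\|J_{t-1}^{-1}x_t^{\mathrm T}\|^2}{1+c_t}\ge\frac{c_t^2}{\|x_t\|^2(1+c_t)}\ge\frac{\delta^2}{C}.$$

The number of active times is therefore bounded. Start from a subsequence along which their total contribution to $D(\eta)/N$ tends to its upper limit. After passing to further subsequences, we may assume that there are exactly $r$ active times $t_1<\dots<t_r$, and that the bounded quantities introduced below converge. There is nothing to bound if $r=0$.

Let $v^{(j)}$ be an eigenvector of $J_{t_j-1}$ for its smallest eigenvalue, scaled so that $h(v^{(j)})=1$. Let $\lambda_j>0$ be the limit of $v^{(j)\mathrm T}J_{t_j-1}v^{(j)}$. We have

$$v^{(r)\mathrm T}J_{t_j-1}v^{(r)}\le v^{(r)\mathrm T}J_{t_r-1}v^{(r)}=O(1),$$

while $\ell'_{t_j-1}\to\infty$. Hence the component of $v^{(r)}$ orthogonal to $v^{(j)}$ tends to zero. After changes of sign, all the $v^{(j)}$ have the same limit $v$, with $h(v)=1$.

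Put $a_j=\lim(x_{t_j}v)^2\le1$, $B_j=a_1+\dots+a_j$ and $A_j=\lambda_j-B_{j-1}$. The spectral decomposition of $J_{t_j-1}$ gives

$$c_{t_j}\to a_j/\lambda_j, \tag{13}$$

so $a_j>0$ because $d_{t_j}>\delta$. Next,

$$v^{(j+1)\mathrm T}J_{t_{j+1}-1}v^{(j+1)}\ge\ell_{t_j-1}\|v^{(j+1)}\|^2+(x_{t_j}v^{(j+1)})^2 .$$

In the limit this reads $\lambda_{j+1}\ge\lambda_j+a_j$. Thus $0<A_1\le\dots\le A_r$, and the sequences $(A_j)$ and $(a_j)$ are admissible in (6).

Fix $t=t_j$ and let $b=\sum_{i<t}x_i^{\mathrm T}\eta_i$. The sum of $(x_iv^{(j)})^2$ over the non-active rows before $t$ tends to $A_j$. The active rows contribute only $O(n^{1/4})=o(N^{1/2})$ to $v^{(j)\mathrm T}b$. Lemma 3 therefore gives

$$(v^{(j)\mathrm T}b)^2\le\frac N4\{\mu\,\omega(\gamma)\}^{2/3}(3A_j)^{4/3}+o(N).$$

The prediction of $\eta_t$ is $x_tJ_{t-1}^{-1}b$. By the Cauchy–Schwarz inequality, the eigenvectors orthogonal to $v^{(j)}$ contribute to it at most

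$$C(\ell'_{t-1})^{-1/2}(b^{\mathrm T}J_{t-1}^{-1}b)^{1/2}\le C(W_{t-1}/\ell'_{t-1})^{1/2}=o(N^{1/2})$$

in absolute value. Also $\eta_t=o(N^{1/2})$. It follows that

$$\limsup\frac{e_t^2}{N}\le\frac{a_j}{4\lambda_j^2}\{\mu\,\omega(\gamma)\}^{2/3}(3A_j)^{4/3}.$$

By (13), $d_t(1-d_t)\to a_j\lambda_j/(\lambda_j+a_j)^2$. Multiplying, summing over $j$ and using (6), we find that the active times contribute at most $2\kappa(\gamma)N+o(N)$. Now let $\delta\to0$, then $L\to\infty$ and $\alpha\to0$ in (12). This proves the upper bound.

*Lower bound.* Take admissible sequences $(A_j)$ and $(a_j)$, and a vector $v$ that is regular for $\gamma$. Consider the rules

$$p_\theta=\mathbf 1\{\eta\neq0,\ 0<u/\eta\le\theta\},\qquad\theta>0.$$

The integral of $u\,p_\theta$ over $u$ is $\theta^2\eta|\eta|/2$. By (8), $u$ is therefore orthogonal to every coordinate of $z$ in $L^2(\nu^{p_\theta})$. The quantities in Lemma 5(c) are

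$$A=\frac{f(v)\mu\theta^3}3,\qquad S=\frac{f(v)\mu\theta^2}2,\qquad\text{so that}\qquad S^2=\frac14\{\mu f(v)\}^{2/3}(3A)^{4/3}.$$

Choose $\theta_1\le\dots\le\theta_r$ to give $A=A_1,\dots,A_r$.

By (2), the support of $z_1v$ is an interval containing zero and one of $\pm1$. Almost surely, we can thus choose $r$ distinct rows for which $(z_iv)^2$ tends to $a_1,\dots,a_r$ respectively. For large $n$ they lie outside $I_n(p_{\theta_r})$, on which $|z_iv|\le\theta_rn^{-1/12}$.

List $I_n(p_{\theta_r})$ in increasing order of $u_i/\eta_i$. Insert the chosen rows in turn, the $j$th as soon as $I_n(p_{\theta_j})$ is complete, and put all other rows last. The terms of $D$ are non-negative, so (11) gives

$$\liminf\frac{D^\pi(\gamma)}N\ge\frac{3^{4/3}}4\{\mu f(v)\}^{2/3}\sum_{j=1}^r\frac{A_j^{4/3}a_j^2}{(A_j+B_{j-1})(A_j+B_j)^2}.$$

By Lemma 4 and (6), the right side can be made arbitrarily close to $2\kappa(\gamma)$.

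For each rational $\theta<\theta_1$, the set $I_n(p_\theta)$ is an initial segment of this order. By Lemma 5(a), $W_t/N$ at its end tends to a constant times $\theta$. Lemma 5(b) and (∗) now give $D^\pi(\gamma')=o(N)$ for $\gamma'\not\supseteq\gamma$. This proves (ii) and the limit in (i). Finally, (7) follows from (10). □

Theorem 1 and (10) also show what happens when each model is scored in its own best order, in the spirit of Rissanen's suggestion.

**Corollary 1.** *Fix $\beta_*$ and $\sigma_*$, and suppose that $\omega(\gamma_*)<\omega(\{1,\dots,q\})$. Almost surely, for all large $n$, the true model does not minimize $\gamma\mapsto\min_\pi\mathrm{SNLS}^\pi(n,\gamma)$.*

For example, take three independent covariates that are uniform on $[-1,1]$, exactly one of which is relevant. Then $\omega(\gamma_*)=1$. The sum of the three has density $3/8$ at zero, so the full model has $\omega\ge9/8$.

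## 4 Selectable Models as $n\to\infty$

We now require all models to be scored in the same order, with a common start-up length $m\ge q$. The lack of fit $\xi(\gamma)$ lies between two positive multiples of $\sum_{j\notin\gamma}\beta_{*j}^2$. The next theorem therefore places the boundary of what reordering can conceal at coefficients of order $\sigma_*n^{-1/6}$.

**Theorem 2.** *There is a constant $c>0$ with the following property. For every $\alpha>0$, almost surely for all large $n$, and simultaneously for all $\beta_*$, $\sigma_*$ and $\gamma$:*

*(i) if $|\gamma|\ge2$ and $\Delta(\gamma)\le cn^{-1/3}$, then some order selects $\gamma$;*

*(ii) if $\Delta(\gamma)\ge(2\kappa(\gamma)+\alpha)n^{-1/3}$, then no order selects $\gamma$.*

In particular, every overfitting model is selected by some order. Part (i) also allows a covariate whose $t$-statistic grows like $n^{1/3}$ to be dropped.

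The orders in Theorem 1 do not suffice for (i), because the supersets of $\gamma$ fit the same spurious slope. We need a slope that weakens whenever a further covariate is adjusted for. Such a construction gives the following lemma.

**Lemma 6.** *There is a constant $c>0$ such that, almost surely for all large $n$, each $\gamma$ with $|\gamma|\ge2$ has an order $\pi$ satisfying $D^\pi(\gamma)\ge D^\pi(\gamma')+3cN$ for all $\gamma'\ne\gamma$.*

*Proof of Theorem 2.* By (4) and Lemma 1(a),

$$\mathrm{SNLS}^\pi(n,\gamma')-\mathrm{SNLS}^\pi(n,\gamma)=\frac{n-m}2\log\frac{Q^\pi(\gamma')}{Q^\pi(\gamma)}+O(\log n). \tag{14}$$

For (i), use the order from Lemma 6. By (9), every $\gamma'\neq\gamma$ satisfies

$$Q^\pi(\gamma')\ge\|\varepsilon\|^2-D^\pi(\gamma')-o(N),\qquad Q^\pi(\gamma)\le\|\varepsilon\|^2+cN-D^\pi(\gamma)+o(N).$$

Thus $Q^\pi(\gamma')\ge Q^\pi(\gamma)+cN$ for large $n$, while $Q^\pi(\gamma)\sim n$. The first term in (14) is at least a positive multiple of $N$, so $\gamma$ is selected.

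For (ii), equation (9) and Theorem 1 give $Q^\pi(\gamma)\ge\|\varepsilon\|^2+\alpha N/2$ in every order, for large $n$. The full model has $Q^\pi\le\|\varepsilon\|^2$ by (5). By (14), its score is smaller than that of $\gamma$. □

## 5 Consistency under All Orders as $\sigma_*\to0$

With $m(\gamma)=|\gamma|$ and $n$ fixed, SNLS is consistent as $\sigma_*\to0$ (Määttä *et al.*, 2016, Theorem 5). There are only finitely many orders, so small enough noise protects against all of them. We now determine how small the noise must be as $n$ grows.

**Theorem 3.** *Let $m(\gamma)=|\gamma|$. Fix $\beta_*$ with $\gamma_*\ne\{1,\dots,q\}$, let $\sigma_*=\sigma_n\to0$, and put*

$$s_*=K\mu^{2/3}\max_{\gamma\supsetneq\gamma_*}\frac{\omega(\gamma)^{2/3}}{|\gamma|-|\gamma_*|}.$$

*(i) If $\liminf n^{-2/3}\log(1/\sigma_n)>s_*$, then almost surely, for all large $n$, every order selects $\gamma_*$.*

*(ii) If $\limsup n^{-2/3}\log(1/\sigma_n)<s_*$, then almost surely, for all large $n$, there is an order in which every minimizer of SNLS strictly contains $\gamma_*$.*

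*Proof.* We first exclude underfitting. By (9), $\hat\tau_n(\gamma)\to\xi(\gamma)$ uniformly over orders. Hence $\mathrm{SNLS}^\pi(n,\gamma)/n$ is bounded for incorrect $\gamma$, while $\mathrm{SNLS}^\pi(n,\gamma_*)/n\to-\infty$ uniformly. Eventually no incorrect model is a minimizer in any order.

For $\gamma\supsetneq\gamma_*$, equation (10) gives, uniformly over orders,

$$\mathrm{SNLS}^\pi(n,\gamma)-\mathrm{SNLS}^\pi(n,\gamma_*)=(|\gamma|-|\gamma_*|)\log\frac1{\sigma_n}-\frac{D^\pi(\gamma)-D^\pi(\gamma_*)}2+o(N).$$

Since $D^\pi(\gamma_*)\ge0$ and $\gamma_*\not\supseteq\gamma$, the two parts of Theorem 1 yield

$$\max_\pi\{D^\pi(\gamma)-D^\pi(\gamma_*)\}=2\kappa(\gamma)N+o(N).$$

The smallest score difference over all orders is therefore

$$(|\gamma|-|\gamma_*|)\log(1/\sigma_n)-\kappa(\gamma)N+o(N).$$

In case (i) this is eventually positive for every $\gamma\supsetneq\gamma_*$. In case (ii) it is eventually negative for a model attaining the maximum in $s_*$. □

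## 6 Discussion

Both usual choices of start-up length are sensitive to row order. With a common $m$, every overfitting model is selected by some order, however small the noise. With $m(\gamma)=|\gamma|$, protection requires noise that is exponentially small in $n^{2/3}$. In neither case can reordering conceal a fixed non-zero coefficient in large samples.

The extreme orders depend on the errors, so these results do not conflict with consistency in the sampling order. They do argue against searching over orders for a short code. For independent rows, one random shuffle before computing SNLS restores the setting of the existing theory.

The constants in Theorems 1 and 3 are exact, although we have no closed form for $K$. Theorem 2 gives the exact rate, but we have not matched its two constants. Discrete and unbounded covariates fall outside (2) and may have different rates.

## Appendix: Proofs of Lemmas

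We use two preliminary facts. First, if $V$ is a $q\times j$ matrix with orthonormal columns and $j\in\{1,2\}$, then

$$\mathrm{pr}\{\|z_1V\|\le s\}\le Cs^j,\qquad s>0. \tag{A1}$$

To see this, choose $c_0>0$ such that every unit vector $v$ with $\|\tilde v\|<c_0$ has $|z_1v|\ge1/2$ almost surely. If the column space of $V$ contains such a vector, the probability vanishes for $s<1/2$. Otherwise the last $q-1$ rows of $V$ form a matrix of rank $j$ with singular values at least $c_0$. Then $z_1V$ has a uniformly bounded density by (2).

Second, let $Y_1,\dots,Y_n\in[0,b]$ be independent with total mean $M$. Bernstein's inequality (Boucheron *et al.*, 2013, Chapter 2) gives $\mathrm{pr}\{|\sum Y_i-M|>\sqrt{2bMs}+bs\}\le2e^{-s}$. By the Borel–Cantelli lemma, almost surely

$$\Big|\sum_iY_i-M\Big|=O\big(\sqrt{bM\log n}+b\log n+n^{-1}\big), \tag{A2}$$

uniformly over polynomially many such families. A net argument extends (A2) to families indexed by a parameter of fixed dimension, provided that its range and the Lipschitz constants are polynomially bounded in $n$. The term $n^{-1}$ absorbs the discretization error.

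*Proof of Lemma 1.* (a) Since $Ew_1^4<\infty$, we have $\max_{i\le n}w_i=o(n^{1/4})$ almost surely.

The absolute determinant of $|\gamma|$ rows is the product of the distances from each row to the span of the preceding ones. By (A1) and independence, each distance is below $n^{-q-2}$ with probability at most $Cn^{-q-2}$. There are at most $n^q$ ordered choices of rows. Hence, eventually, $|J_m|\ge n^{-2q(q+2)}$ in every order. Also $|J_m|\le|J_n|\le(Cn)^q$.

(b) For $V$ as in (A1) and $H\in[1,n]$, put

$$Y_i=(w_i^2-H^2\|z_iV\|^2)_+\,\mathbf 1\{w_i\le n^{1/4}\}.$$

Then $Y_i\le n^{1/2}$, and (A1) gives $EY_i\le CH^{-j}Ew_i^{2+j}\le CH^{-j}$. By (A2), $\sum_iY_i\le C(nH^{-j}+n^{1/2}\log n)$ uniformly in $(V,H)$. In every order, therefore,

$$W_t\le H^2\sum_{i\le t}\|z_iV\|^2+C(nH^{-j}+n^{1/2}\log n).$$

Let $V$ consist of eigenvectors for the $j$ smallest eigenvalues of $J_t$. For $j=2$, take $H=n^{1/4}$. For $j=1$, take $H=\min\{n,(n/\ell_t)^{1/3}\}$, which is at least one because the intercept forces $\ell_t\le t$. These choices give the two bounds.

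(c) We use (5), together with $R_t\le W_t$ and $d_t\le\min(1,C/\ell_t)$. The first claim is immediate. By (b), the increments $R_t-R_{t-1}$ at times with $\ell_t\le L$ sum to at most $CNL^{1/3}$, which proves the third claim. The times with $2^kL<\ell_t\le2^{k+1}L$ contribute at most $CN(2^kL)^{-2/3}$, and summation over $k\ge0$ proves the second. Taking $L=\delta=1$ gives $D(\zeta)\le CN$. □

*Proof of Lemma 2.* Write $\Delta=\Delta(\gamma)$. Let $b$ attain the minimum in $\xi(\gamma)$, and put $\zeta_i=(z_i\beta_*-x_ib)/\sigma_*$. Equivalence of norms on $\mathbb R^q$ gives $|\zeta_i|\le C\Delta^{1/2}$. Let $P$ and $P_Z$ be the orthogonal projections on the columns in $\gamma$ and on all columns, respectively. Then

$$\sigma_*^{-2}R_n=\|\varepsilon\|^2-\|P\varepsilon\|^2+2\langle P_Z\varepsilon,(I-P)\zeta\rangle+\|(I-P)\zeta\|^2 .$$

The matrix $Z_n^{\mathrm T}Z_n/n$ has a positive definite limit, so the last term is $n\Delta\{1+o(1)\}$, uniformly in the parameters. The law of the iterated logarithm gives $\|P_Z\varepsilon\|^2=O(\log\log n)$. Hence

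$$\sigma_*^{-2}R_n=\|\varepsilon\|^2+n\Delta+o(N+n\Delta).$$

Next, $\sigma_*^{-2}R_m\le C(n^{1/2}+\Delta)$ and $\sigma_*^{-2}D(y)=D(\eta+\zeta)$. Lemma 1(c) gives $D(\eta)\le CN$ and, by scaling, $D(\zeta)\le CN\Delta$. By the Cauchy–Schwarz inequality for the form $D$,

$$|D(\eta+\zeta)-D(\eta)|\le CN(\Delta^{1/2}+\Delta)=o(N+n\Delta).$$

Now (5) proves (9). For (10), set $\Delta=0$, expand the logarithm in (4), and use Lemma 1(a) and $\|\varepsilon\|^2/n\to1$. □

*Proof of Lemma 3.* Write $\omega=\omega(\gamma)$ and $\iota=(1,0,\dots,0)^{\mathrm T}$. Let $v$ vanish outside $\gamma$, with $h(v)=1$. If $\tilde v=0$, then $z_1v$ has no mass in $(-1,1)$. Otherwise it has a density, which at almost every $s\in(-1,1)$ equals

$$f(v-s\iota)\le\frac{\omega}{h(v-s\iota)}\le\frac\omega{1-|s|}.$$

For a fixed rational $\theta>0$, put

$$Y_i=\{\theta n^{-1/3}\eta_iz_iv-(z_iv)^2\}_+\,\mathbf 1\{w_i\le n^{1/4}\}.$$

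This is at most $\theta^2n^{-1/6}$. It vanishes unless $z_iv$ lies between zero and $\theta n^{-1/3}\eta_i$, and in that case $|z_iv|\le\theta n^{-1/12}$. Integrating over $z_iv$ gives $nEY_i\le\omega\mu\theta^3/6+o(1)$. By (A2), the same bound holds for $\sum_iY_i$, uniformly in $v$.

Apply this bound to $\pm v_n$ and keep only the indices in $I_n$. We obtain

$$\limsup n^{-1/3}\Big|\sum_{i\in I_n}\eta_iz_iv_n\Big|\le\frac A\theta+\frac{\omega\mu\theta^2}6 .$$

As $\theta\to\{3A/(\omega\mu)\}^{1/3}$, the right side tends to $\frac12(\omega\mu)^{1/3}(3A)^{2/3}$. □

*Proof of Lemma 4.* Regular vectors have $f(v)\le\omega(\gamma)$ by definition. Let $0<\omega'<\omega(\gamma)$. There are a vector $v$ that vanishes outside $\gamma$ and a small $s>0$ such that

$$\frac{\mathrm{pr}\{|z_1v|\le s\}}{2s}\,\{h(v)-s\}>\omega' .$$

Here $\tilde v\ne0$, so $z_1v$ has no atoms and the left side is continuous at $v$. We may therefore assume that $v_j\ne0$ for all $j\in\gamma\setminus\{1\}$.

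The density of $z_1v$ exceeds $\omega'/\{h(v)-s\}$ on a subset of $[-s,s]$ of positive measure. Choose a point $s_0$ in this subset that is a Lebesgue point of $s'\mapsto\int F\,d\nu_{s'}$ for every monomial $F$. Then $(v-s_0\iota)/h(v-s_0\iota)$ is regular, and its value of $f$ exceeds $\omega'$. □

*Proof of Lemma 5.* (a) By Lemma 1(a), we may discard rows with $w_i>n^{1/4}$. The normalized sum then has expectation

$$E\Big[\mathbf 1\{w_1\le n^{1/4}\}\iint p(z,u,\eta_1)F(z,u,\eta_1)\,\nu_{n^{-1/3}u}(dz)\,du\Big].$$

For fixed $\eta_1$, the integrand is a finite sum of monomials in $z$ multiplied by bounded, compactly supported functions of $u$. The Lebesgue point property allows us to replace $\nu_{n^{-1/3}u}$ by $\nu_0$ in the limit. The double integral of $p|F|$ is $O(w_1^3)$, so the expectation tends to $\int F\,d\nu^p$ by dominated convergence. Apply (A2) to the positive and negative parts, with $b=O(n^{1/2})$ and $M=O(N)$. The fluctuation is $o(N)$.

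(b) The $(z,u)$-marginal of $\nu^p$ is absolutely continuous on the product of the hyperplane and the line. Thus the only linear relations among $u$ and the coordinates of $z$ in $L^2(\nu^p)$ are multiples of $zv=0$. If $\gamma'\not\supseteq\gamma$, this relation involves a coordinate outside $\gamma'$. By (a), the Gram matrix divided by $N$ has a positive definite limit.

(c) Let $x^-$ consist of the coordinates in $\gamma'$ with one index from $\gamma\setminus\{1\}$ removed. In $L^2(\nu^p)$, they span the same space as all the coordinates in $\gamma'$, and $(u,x^-)$ are linearly independent. In particular, $A>0$.

Define the invertible matrix $M_n$ by

$$xM_n=(xv,N^{-1/2}x^-)=N^{-1/2}(u,x^-).$$

Then $M_n\to(v,0,\dots,0)$. By (a), $M_n^{\mathrm T}J_{t-1}M_n$ converges to the Gram matrix of $(u,x^-)$ with $B$ added to its first diagonal entry. By (a) and Lemma 1(a),

$$N^{-1/2}M_n^{\mathrm T}\sum_{i<t}x_i^{\mathrm T}\eta_i\to\big(\langle u,\eta\rangle,\langle x^-,\eta\rangle\big)^{\mathrm T}.$$

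Block inversion now gives $J_{t-1}^{-1}\to vv^{\mathrm T}/(A+B)$ and, for the response $\eta$, $N^{-1/2}\hat\beta_{t-1}\to Sv/(A+B)$. Therefore $c_t\to a/(A+B)$ and $e_t^2/N\to aS^2/(A+B)^2$. Since $d_t(1-d_t)=c_t/(1+c_t)^2$, this proves (11). □

*Proof of Lemma 6.* There are finitely many models, so it suffices to find a constant for each. The full model is covered by Theorem 1(ii). Let $\gamma$ be any other model with $|\gamma|\ge2$, and let $v$ be regular for it.

In $L^2(\nu_0)$, the coordinates outside $\gamma$ are linearly independent modulo those in $\gamma$. Hence there is a linear function $G(z)$ that is orthogonal to every coordinate in $\gamma$ and to none outside it. Scale it so that $|G|\le1$ on the support. Let $\psi(\eta)=\mathbf 1\{\eta>E\eta_1\}-\mathrm{pr}\{\eta_1>E\eta_1\}$. Then $E\psi(\eta_1)=0$ and $\chi=E[\eta_1\psi(\eta_1)]>0$. Consider the rule

$$p=\tfrac14\{1+G(z)u\}\{1+G(z)\psi(\eta)\}\,\mathbf 1\{|u|\le1\}.$$

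The $z$-marginal of $\nu^p$ is $\nu_0/2$. Given $z$, the variables $u$ and $\eta$ are independent, with means $G/3$ and $E\eta_1+\chi G$, and $u$ has second moment $1/3$.

For $\gamma'\supseteq\gamma$, let $\rho(\gamma')$ be the squared distance in $L^2(\nu^p)$ from $G/3$ to the span of the coordinates in $\gamma'$. Put $\rho_0=\|u-G/3\|^2=\int(1/3-G^2/9)\,d\nu^p$. The choice of $G$ ensures that

$$\rho(\gamma')<\rho(\gamma)=\|G/3\|^2\le\rho_0/2\qquad\text{for }\gamma'\supsetneq\gamma .$$

The quantities in Lemma 5(c) are $A=\rho_0+\rho(\gamma')$ and $S=3\chi\rho(\gamma')$. With $B=0$ and $a=1$, expression (11) becomes $\Phi(\rho(\gamma'))$, where

$$\Phi(\rho)=\frac{9\chi^2\rho^2}{(\rho_0+\rho)(\rho_0+\rho+1)^2}.$$

Its logarithmic derivative is at least $2/\rho-3/(\rho_0+\rho)$, so $\Phi$ is strictly increasing on $[0,\rho_0/2]$.

Fix a large $H$ and arrange the rows in four blocks:

1. the set $I_n(p)$, in increasing order of $U_i/p(z_i,u_i,\eta_i)$;
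2. one row with $(z_iv)^2\to1$;
3. all remaining rows with $|u_i|\le H$;
4. all other rows.

For each rational $\alpha\in(0,1)$, the set $I_n(\alpha p)$ is an initial segment, and $W_t/N$ at its end tends to a constant times $\alpha$. Lemma 5(b) and (∗) give $D^\pi(\gamma')=o(N)$ for $\gamma'\not\supseteq\gamma$.

Now let $\gamma'\supseteq\gamma$. The inverse Gram matrix of $I_n(\alpha p)$ tends to a multiple of $vv^{\mathrm T}$. All later rows in blocks 1 and 3 have $|z_tv|\le Hn^{-1/3}$, so their values of $d_t$ tend to zero uniformly. Since $W_t=O(N)$ at the end of block 3, these rows contribute $o(N)$ to $D^\pi(\gamma')$. The initial segment contributes at most a constant times $\alpha N$, and $\alpha$ is arbitrary. Thus blocks 1 and 3 contribute $o(N)$ in total.

Block 2 contributes $N\Phi(\rho(\gamma'))+o(N)$. For block 4, apply Lemma 5(c) to the rule $\mathbf 1\{|u|\le H\}$. It shows that $\ell_t$ at the end of block 3 tends to $\{1+2f(v)H^3/3\}/\|v\|^2$. By Lemma 1(c), block 4 contributes at most $C_vNH^{-2}$, where $C_v$ does not depend on $H$. Consequently,

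$$\limsup\big|N^{-1}D^\pi(\gamma')-\Phi(\rho(\gamma'))\big|\le C_vH^{-2},\qquad\gamma'\supseteq\gamma .$$

The value $\Phi(\rho(\gamma))$ is positive and strictly exceeds $\Phi(\rho(\gamma'))$ for every $\gamma'\supsetneq\gamma$. A sufficiently large $H$ therefore gives the required margin. □
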